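# The Limiting Eigenvalue Distribution of Bohemian Upper Hessenberg Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Take all $n\times n$ upper Hessenberg Toeplitz matrices with subdiagonal $1$ and other entries from a finite set of $m\ge2$ complex numbers. We show that their eigenvalues have a limiting distribution, and we find its type and dimension. Off the real axis, these are governed by the modulus $\rho$ of the smallest root of the symbol equation. The part with $\rho>1/m$ is absolutely continuous. The part with $\rho<1/m$ is singular, with local dimension $1+\log m/\log(1/\rho)$. For entries from $\{-1,0,+1\}$, the limit is a planar density plus a density on the real axis, and the eigenvalue sets converge to a compact set of positive area.

## 1. Introduction

A **Bohemian** family consists of matrices whose entries are drawn from one finite set, the *population*. Chan, Corless, Gonzalez-Vega, Sendra, Sendra and Thornton [4] plotted all eigenvalues of the family

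$$
\mathbf M_n=\begin{bmatrix}t_1&t_2&\cdots&t_n\\ 1&t_1&\ddots&\vdots\\ &\ddots&\ddots&t_2\\ &&1&t_1\end{bmatrix}
$$

for $n=14$ and $t_k\in\{-1,0,+1\}$. They saw a cloud of uneven density, many real eigenvalues, and an edge resembling a dragon curve. Other populations produce what look like Sierpinski gaskets [5]. Do these pictures have a limit, and is it solid or fractal?

Throughout, $P\subset\mathbb C$ is a finite population, $m=\#P\ge2$, and $B=\max_{p\in P}|p|$. Let $\nu_n$ be the normalized counting measure of the $nm^n$ eigenvalues of the family, and let $\Lambda_n$ be its support.

For a typical sequence $(t_k)$ the eigenvalues gather on arcs. At a point $z$ of such an arc, let $\rho$ be the smallest modulus of a solution of $x^{-1}+t_1+t_2x+\cdots=z$. Changing $t_k$ moves the arc by about $\rho^k$, and there are $m^k$ choices for the first $k$ entries. One may therefore guess that the arcs fill area when $m\rho>1$ and form a fractal when $m\rho<1$.

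Our main result, Theorem 6.3, proves this guess off the real axis, for every population. The measures $\nu_n$ converge to a measure $\nu$. Its nonreal part is absolutely continuous above the threshold $\rho=1/m$, and singular of local dimension $1+\log m/\log(1/\rho)$ below it. We also prove the following.

- There is no fractal part if $B\le(m-1)^2$. This bound is sharp among complex populations.
- For $\{-1,0,+1\}$, the proportion of real eigenvalues tends to a limit strictly between $0$ and $1$. For $\{-9,0,9\}$, real, planar and fractal parts coexist.
- For integer populations, $\Lambda_n$ converges in the Hausdorff metric to the support of $\nu$, for whose dimension we give a formula.

The entries are discrete, so they have no smoothness to pass on to the eigenvalues. The analogous guess for Bernoulli convolutions is false at reciprocals of Pisot numbers. Here the position along an arc acts as a parameter, and we show that almost surely the only arcs with a persistent resonance lie on the real axis.

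## 2. Prior Work

Bogoya, Serra-Capizzano and Trotti [2] studied localization and distribution of the spectrum for selected sequences from $\{0,\pm1\}$. Corless, Labahn, Piponi and Rafiee Sevyeri [5] bounded the eigenvalues independently of $n$, so the scaling by $\sqrt n$ suggested in [4] is not needed. They also studied convergence of the Schmidt–Spitzer curves of truncated symbols, and gave a recursive explanation of the fractal appearance. Neither paper determines the limiting distribution of the whole family.

Section 3 adapts classical arguments for banded Toeplitz matrices [7, 13] and for Faber polynomials and their derivatives [12, 16]. Michelen and Yakir [11] used linearization in the late coefficients to explain dragon curves among Littlewood roots. From fractal geometry we borrow:

- the Erdős–Kahane counting argument [6, 10];
- exponential separation [8] and stability of dimension bounds under perturbation [9];
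- Shmerkin's splitting of a series into a part of full dimension and a part with Fourier decay [14].

Linearization is combined with $L^1$ Littlewood–Paley estimates in [1], in a different setting.

We use three results as stated below. Write $P_n(z)=\det(z\mathbf I-\mathbf M_n)$ and $P_0=1$.

**Proposition 2.1** ([4]). $P_n=zP_{n-1}-\sum_{k=1}^nt_kP_{n-k}$.

**Theorem 2.2** (Shmerkin; a special case of [15, Theorem 1.11]). *Let $T$ be a translation of the torus $\mathbb T^2$ with dense orbits, and let $0<\ell<1$. For $w\in\mathbb T^2$, let $\Delta(w)$ be the average of $J$ point masses on $\mathbb R$ whose positions are continuous in $w$ and distinct for almost every $w$. Let $\pi_w$ be the law of $\sum_{j\ge0}\ell^jZ_j$, where the $Z_j\sim\Delta(T^jw)$ are independent. Assume that:*

- *every $\pi_w$ is nonatomic;*
- *for almost every $w$ there is $R$ such that, for infinitely many $n$, different values of $(Z_0,\dots,Z_{n-1})$ give partial sums at least $\ell^{Rn}$ apart.*

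*Then for every $q>1$, uniformly in $w$,*

$$
\lim_{k\to\infty}\frac{\log_2\sum_{j}\pi_w\big([j2^{-k},(j+1)2^{-k})\big)^q}{(1-q)k}=\min\Big(1,\frac{\log J}{\log(1/\ell)}\Big).
$$

Taking $q$ large shows that, for every positive $\tau$ below the right side, $\pi_w([u-\delta,u+\delta])\le C\delta^\tau$ for all $w$, $u$ and $\delta$.

**Theorem 2.3** (Cantor [3]). *A power series with integer coefficients that is a quotient of two bounded holomorphic functions in the unit disc is rational.*

## 3. Upper Hessenberg Toeplitz Matrices and Their Symbols

Give $\Omega=P^{\mathbb N}$ the uniform product measure $\mathbb P$. A *cylinder of depth $N$* is a set of sequences with $t_1,\dots,t_N$ prescribed. For $t\in\Omega$ and $|x|<1$ put

$$
a_t(x)=\frac1x+\sum_{k\ge1}t_kx^{k-1},\qquad F_t(z,x)=x\big(a_t(x)-z\big)=1-zx+\sum_{k\ge1}t_kx^k .
$$

Proposition 2.1 says that $\sum_nP_n(z)x^n=1/F_t(z,x)$.

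**Definition 3.1.** The *roots* of $(t,z)$ are the zeros of $F_t(z,\cdot)$ in the open unit disc. Their least modulus is $\rho(t,z)$, with $\rho=1$ if there are none. Roots of modulus $\rho$ are *dominant*. The pair $(t,z)$ is *regular* if it has exactly one dominant root, counted with multiplicity. We put $U_t(z)=-\log\rho(t,z)$.

By Hurwitz's theorem, $\rho$ is continuous and the regular pairs form an open set. Uniformly near a regular pair, with $x$ the dominant root, the residue theorem gives

$$
P_n(z)=-\frac{x^{-n-1}}{\partial_xF_t(z,x)}\,(1+o(1)).\tag{3.1}
$$

A simple root is locally holomorphic in $z$, with derivative $x'=1/a_t'(x)\ne0$. *Two distinct branches of roots never have constant ratio*, because an identity $a_t(cx)=a_t(x)$ forces $c=1$ at the pole.

**Proposition 3.2.** *Each $U_t$ is the logarithmic potential of a probability measure $\mu_t$ on $|z|\le2+2B$, and $t\mapsto\mu_t$ is weakly continuous. If $\rho(t,z)<1$, then $z\notin\operatorname{supp}\mu_t$ exactly when $(t,z)$ is regular.*

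*Proof.* Suppose $(t,z_0)$ has $J\ge1$ dominant roots, with multiplicity. For $z$ near $z_0$, the product $\Pi(z)$ of the $J$ nearby roots is holomorphic and nonzero. The harmonic function $H=-J^{-1}\log|\Pi|$ satisfies $H\le U_t$, with equality at $z_0$. This gives the submean inequality at $z_0$. The inequality is trivial where $U_t=0$, so $U_t$ is subharmonic.

If $J=1$, then $U_t=H$ near $z_0$. Conversely, if $U_t$ is harmonic near $z_0$, then $U_t=H$, so the $J$ roots keep equal moduli. Away from the countably many critical values of $a_t$, they are then distinct branches with constant ratios. Hence $J=1$.

For $|z|>2+2B$, Rouché's theorem gives exactly one root in $|x|\le1/2$, and $zx\to1$ as $z\to\infty$. So $U_t$ is harmonic there and equals $\log|z|+o(1)$. Take $\mu_t=\Delta U_t/2\pi$. Its weak continuity follows from the continuity of $\rho$. ∎

**Proposition 3.3.** *For almost every $t$, the compact set $Z_t=\{z:\rho(t,z)=1\}$ has zero area and zero $\mu_t$-measure.*

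*Proof.* We use the classical Nevanlinna–Frostman argument. Suppose one of the two measures charges $Z_t$, and normalize its restriction to $Z_t$. Since $U_t\ge0$, in either case the potential $V$ of this probability measure satisfies $V(w)\ge\log^+|w|-C$.

For $z\in Z_t$, the mean of $\log|a_t-z|$ on $|x|=r$ is $-\log r$, by Jensen's formula. Integrating over $z$ shows that the means of $\log^+|a_t|$ stay bounded as $r\to1$.

On the other hand, the real or imaginary part of $a_t(x)$ has variance at least $c/(1-|x|)$. The Berry–Esseen inequality gives $\mathbb P(|a_t(x)|\le M)\le C_M\sqrt{1-|x|}$. Thus for every $M$, with probability tending to $1$ as $r\to1$, we have $|a_t|>M$ on half the circle $|x|=r$. The means are almost surely unbounded. ∎

**Proposition 3.4.** *For almost every $t$:*

1. *$(t,z)$ is regular for all $z$ outside a set of zero area;*
2. *$\mu_t$ vanishes on sets of zero length;*
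3. *for $\mu_t$-almost every $z$ there are at least two dominant roots, all are simple, and any two satisfy $x'/x\ne y'/y$.*

*Proof.* Since $U_t$ is finite, $\mu_t$ has no atoms. Remove $Z_t$ and the critical values of $a_t$. The rest of the plane is covered by countably many discs on which $U_t=\max_j(-\log|x_j|)$, for finitely many branches $x_j$ of simple roots.

The ratios $x_i/x_j$ are nonconstant. Hence $|x_i|=|x_j|$ only on a set of zero area, and $(x_i/x_j)'=0$ only on a countable set. With Proposition 3.2 this gives 1 and 3. On these discs $U_t$ is locally Lipschitz. Testing $\Delta U_t$ against a bump function gives $\mu_t(D(z,\delta))\le C\delta$ locally, which proves 2. ∎

**Theorem 3.5.** *For almost every $t$, the eigenvalue distribution of $\mathbf M_n$ converges weakly to $\mu_t$. Consequently $\nu_n\to\nu:=\int\mu_t\,d\mathbb P(t)$.*

*Proof.* Conjugating by $\operatorname{diag}(2^j)$ and taking row sums puts all eigenvalues in $|z|\le2+2B$. Along a weakly convergent subsequence, the potentials $n^{-1}\log|P_n|$ converge in $L^1_{\rm loc}$ to the potential of the limit. By (3.1) and Proposition 3.4, they converge almost everywhere to $U_t$. So the limit is $\mu_t$. Now average over $t$. ∎

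Put $\Lambda=\operatorname{supp}\nu$, and define the joint law of sequence and eigenvalue by

$$
\mathbb M(dt,dz)=\mathbb P(dt)\,\mu_t(dz).
$$

By weak continuity, if $z\in\operatorname{supp}\mu_t$, then every neighbourhood of $(t,z)$ has positive $\mathbb M$-measure. Hence $\Lambda$ is the closure of $\bigcup_t\operatorname{supp}\mu_t$.

## 4. Arcs of Eigenvalues

**Definition 4.1.** A *tie* is a quadruple $(t,z,x,y)$ in which $x\ne y$ are simple roots of $(t,z)$ with $|x|=|y|$ and $x'/x\ne y'/y$.

Fix a tie $(t^0,z_0,x_0,y_0)$ and put $r=|x_0|$. Choose $r_-<r<r_+<1$ with $r_+^4<r_-^3$, so that also $r_+^2<r_-$.

Let $b$ range over a small ball in the Banach space of bounded holomorphic functions on $|\zeta|<r_+$. By the implicit function theorem, $F_{t^0}(z,\cdot)+b$ has simple zeros $x,y$ near $x_0,y_0$, analytic in $(b,z)$. The function $h=\log|x/y|$ has nonzero gradient in $z$. Fix Cartesian coordinates $(s,u)$ centred at $z_0$ with $h_u\ne0$. Then $h=0$ is locally a real-analytic graph $u=f(b,s)$.

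Take $b=\sum_k(t_k-t_k^0)\zeta^k$ and write $f_t(s)=f(b,s)$. We obtain a tie for each $t$ in a small cylinder $\mathcal C\ni t^0$ and each $s$ in a small open interval $I\ni0$. We call this family a *chart*. Charts are open in the separable metric space of ties.

We always take charts so small that $r_-<|x|<r_+$, the maps $s\mapsto x$ are uniformly bi-Lipschitz, and $f,\log x,\log y$ have bounded derivatives up to second order in $(b,s)$. Shrinking the chart lets us take $r_\pm$ arbitrarily close to $r$.

Put $\alpha=x'/x^2$ and $\beta=y'/y^2$. At fixed $z$, a variation $b$ changes $\log x$ by $-\alpha b(x)$ and $\log y$ by $-\beta b(y)$, to first order. If $t,\tilde t\in\mathcal C$ agree in their first $N$ entries, the variation has norm $O(r_+^N)$. Taylor's formula gives

$$
f_{\tilde t}(s)-f_t(s)=\operatorname{Re}\sum_{k>N}(\tilde t_k-t_k)(A_1x^k+A_2y^k)+O(r_+^{2N}).\tag{4.1}
$$

Here $x$, $y$, $A_1=\alpha/h_u\neq0$ and $A_2=-\beta/h_u\neq0$ are evaluated at $(t,s)$.

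Similarly, let $G=\operatorname{Re}(c_1\log x+c_2\log y)$, let $G_t(s)$ be its value on the arc, and put $\kappa=G_u/h_u\in\mathbb R$. Then

$$
G_{\tilde t}(s)-G_t(s)=-\operatorname{Re}\sum_{k>N}(\tilde t_k-t_k)\big((c_1-\kappa)\alpha x^k+(c_2+\kappa)\beta y^k\big)+O(r_+^{2N}).\tag{4.2}
$$

**Proposition 4.2.** *Fix $c_1,c_2\in\mathbb C$ and $c_0\in\mathbb R$, and let $E=\{t\in\mathcal C:G_t\equiv c_0\text{ on }I\}$. For almost every $t\in E$, and all $s\in I$, $d\in P-P$ and $k\ge0$,*

$$
\operatorname{Re}\Big[d\big((c_1-\kappa)\alpha x^k+(c_2+\kappa)\beta y^k\big)\Big]=0.\tag{4.3}
$$

*Proof.* Let $E_N$ consist of the $t\in E$ that remain in $E$ however $t_{N+1},\dots,t_{N+4}$ are changed. Approximate $E$ within measure $\varepsilon$ by a finite union of cylinders. Then $\mathbb P(E\setminus E_N)\le m^4\varepsilon$ for large $N$. So almost every $t\in E$ lies in infinitely many $E_N$.

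For such $N$ and $N<k\le N+4$, apply (4.2) to two replacements of $t_k$ that differ by $d$, and subtract. The left side of (4.3), divided by $|x|^k$, is $O((r_+^2/r_-)^N)$.

As a function of $k$, this quotient is a combination of at most four geometric sequences with distinct unimodular ratios. By Vandermonde's determinant, its coefficients are bounded by a constant times the largest of any four consecutive terms. Hence they vanish. ∎

**Definition 4.3.** A tie is *real* if $P\subset\mathbb R$, $z\in\mathbb R$ and $y=\bar x$. It is *generic* if:

1. $\arg x$, $\arg y$ and $\pi$ are linearly independent over $\mathbb Q$;
2. $|x|\ne1/m$;
3. for some $\gamma>0$ and all large $n$, every nonzero polynomial $g$ of degree at most $n$ with coefficients in $P-P$ satisfies $|g(x)|\ge\gamma^n$.

**Theorem 4.4.** *In every chart, the tie at $(t,s)$ is real or generic for $\mathbb P\otimes ds$-almost every $(t,s)$.*

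*Proof.* Fix a nonzero $d\in P-P$. We apply Proposition 4.2 to countably many triples $(c_0,c_1,c_2)$, and discard the corresponding null sets of $t$.

*Suppose $x$ is real for all $s$.* Take $G=\arg x$, so $(c_1,c_2)=(-i,0)$. This function has nonzero gradient and is constant on the arc, so $\kappa\ne0$. If $y$ were nonreal at some $s$, the term in $y^k$ in (4.3) could not cancel. So $y=-x$ along the arc, contradicting $x'/x\ne y'/y$. The same argument excludes $y$ being real for all $s$.

*Suppose $y=\bar x$ for all $s$.* Take $G=\arg x+\arg y$, so $c_1=c_2=-i$. The coefficient of $x^k$ in (4.3) vanishes, which gives $dx'=\bar d\,\overline{y'}$. Differentiating $\bar y=x$ along the arc gives $\overline{y'}\,\overline{\dot z}=x'\dot z$. Hence $\overline{\dot z}=(\bar d/d)\dot z$, and so $\bar z=(\bar d/d)z+c$ on the arc. Therefore

$$
\overline{a_t(\bar x)}=(\bar d/d)\,a_t(x)+c
$$

on an arc of values of $x$, and thus identically. The pole gives $\bar d=d$, and the other coefficients give $t_k\in\mathbb R$ for $k\ge2$. Almost surely every element of $P$ occurs among these entries. So $P\subset\mathbb R$, $c=0$, and the ties are real.

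*In the remaining case,* analyticity shows that $x,\bar x,y,\bar y$ are distinct for some $s$. Then (4.3) would force $(c_1,c_2)=(\kappa,-\kappa)$. So none of the functions

$$
j_1\arg x+j_2\arg y-j_3\pi\quad\big(j_i\in\mathbb Z,\ (j_1,j_2)\ne(0,0)\big),\qquad \log|x|+\log m
$$

vanishes identically on $I$. They are analytic, so conditions 1 and 2 hold for all but countably many $s$.

For condition 3, write $g(\zeta)=\zeta^jg_1(\zeta)$ with $g_1(0)\ne0$. The values $|g_1(0)|$ are bounded below, and the $g_1$ are uniformly bounded on compact subsets of the disc. By Jensen's formula and Harnack's inequality, $|g_1(x)|\ge c\prod_i|x-\zeta_i|$ for $|x|\le r_+$. The product is over at most $J$ zeros, with $c$ and $J$ independent of $g$.

Hence $|g(x)|<\gamma^n$ on a set of $s$ of measure at most $C(\gamma/r_-)^{n/J}$. There are at most $m^{2n+2}$ polynomials. For small $\gamma$, the Borel–Cantelli lemma finishes the proof. ∎

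## 5. A Connection with Dragon Curves

The set of values of $\sum_k\pm x^k$ is called a dragon curve [11]. By (4.1), a cross-section of our arcs is, to first order, a projection of a pair of such series driven by the same digits. We need two estimates for this projection.

Fix a generic tie, and put

$$
r=|x_0|,\qquad \sigma=\frac{\log m}{\log(1/r)}.
$$

Fix $K\ge1$, and let $S$ be a nonempty union of residue classes modulo $K$, of density $\theta$. With the $p_k$ independent and uniform on $P$, put

$$
X_N=\operatorname{Re}\sum_{k>N,\ k\in S}p_k(A_1x^k+A_2y^k).
$$

The parameters $(x,y,A_1,A_2)$ are held fixed at their values at some point of a chart.

**Proposition 5.1.** *Let $0<\tau<\min(1,\theta\sigma)$. In a sufficiently small chart, uniformly in the parameters, in multiples $N$ of $K$, and in $u\in\mathbb R$ and $\delta>0$,*

$$
\mathbb P(|X_N-u|\le\delta)\le C\big(\delta/|x|^N\big)^\tau .
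$$

*Proof.* For unimodular $w=(w_1,w_2)$, let $X^w$ be $X_0$ with each $A_i$ replaced by $w_iA_i$. Put $Q(\delta)=\sup_{w,u}\mathbb P(|X^w-u|\le\delta)$. Since $X_N$ has the law of some $|x|^NX^w$, it suffices to prove $Q(\delta)\le C\delta^\tau$.

First take the parameters at the centre of the chart. We apply Theorem 2.2 with $\ell=r^K$ and $J=m^{\theta K}$. Let $\Delta(w)$ be the law of the sum of the terms of $X^w$ with $k\le K$. Let $T$ be multiplication by $((x_0/r)^K,(y_0/r)^K)$, which has dense orbits by condition 1.

The numbers $x_0^K,\bar x_0^K,y_0^K,\bar y_0^K$ are distinct. By Vandermonde's determinant, infinitely many terms of each $X^w$ are therefore nonconstant. The atoms of these terms have mass at most $1-1/m$, so $X^w$ is nonatomic by Lévy's theorem on infinite convolutions.

Two different digit strings of length $Kn$ give partial sums differing by

$$
\operatorname{Re}\big(w_1A_1g(x_0)+w_2A_2g(y_0)\big),
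$$

where $|g(x_0)|\ge\gamma^{Kn}$ for large $n$ by condition 3. For fixed $w_2$, this has modulus below $\varepsilon$ on a set of $w_1$ of measure at most $C(\varepsilon\gamma^{-Kn})^{1/2}$. Take $\varepsilon=\ell^{Rn}$ with $R$ large, sum over the at most $m^{2Kn}$ polynomials, and apply Borel–Cantelli. This gives both the separation hypothesis and the distinctness of the $J$ atoms. Hence $Q(\delta)\le C\delta^{\tau'}$ at the centre, for some $\tau'>\tau$.

Now let $M$ bound $|X^w|$ throughout a chart, and let $L$ be a multiple of $K$. For $\delta\le1$,

$$
Q(|x|^L\delta)\le Q\big((1+2M)|x|^L\big)\,Q(\delta).\tag{5.1}
$$

Indeed, if $|X^w-u|\le|x|^L\delta$, then the sum over $k\le L$ is within $(1+M)|x|^L$ of $u$. That event has probability at most the first factor. Given those digits, the remaining condition has probability at most $Q(\delta)$.

Choose $L$ with $Q((3+2M)r^L)\le\frac12r^{L\tau}$ at the centre. In a small enough chart, $X^w$ differs from its value at the centre by at most $r^L$, for all $w$ and all digits. After shrinking further, the first factor in (5.1) is at most $|x|^{L\tau}$. Now iterate (5.1). ∎

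For the second estimate put

$$
\delta_n=r^{3Kn},\qquad Y_n=\operatorname{Re}\sum_{l>2n}p_{Kl}\big(A_1x^{Kl}+A_2y^{Kl}\big).
$$

**Proposition 5.2.** *There are $\eta,C>0$ such that the following holds in every sufficiently small chart. For each $t\in\mathcal C$ and each $n$, and for all $s$ outside a set of measure at most $Ce^{-\eta n}$, the parameters at $(t,s)$ give*

$$
\big|\mathbb E\,e^{2\pi i\xi Y_n}\big|\le e^{-\eta n}\qquad\text{whenever }\ \delta_n^{-1}\le|\xi|\le2\delta_{n+1}^{-1}.
$$

*Proof.* We may assume that $n$ is large. Fix a nonzero $d\in P-P$, and for $0\le j<n$ put

$$
v_j=\xi\operatorname{Re}\Big[d\big(A_1x^{K(3n-j)}+A_2y^{K(3n-j)}\big)\Big],\qquad M_j=|\xi|\,|x|^{K(3n-j)}.
$$

With $\|\cdot\|$ the distance to $\mathbb Z$, independence gives

$$
|\mathbb E\,e^{2\pi i\xi Y_n}|\le\prod_j\big(1-c\|v_j\|^2\big).\tag{5.2}
$$

We claim that there is $C_1\ge1$ with this property. If two pairs $(\xi,s)$ and $(\tilde\xi,\tilde s)$ satisfy $|v_i-\tilde v_i|\le\varepsilon$ for $j\le i\le j+7$, then

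$$
|v_{j+8}-\tilde v_{j+8}|\le C_1\varepsilon,\qquad |s-\tilde s|\le C_1\varepsilon/M_j.\tag{5.3}
$$

To prove this, note that $v_{i+4}=\sum_{q=0}^3e_qv_{i+q}$. The characteristic roots $x^{-K},\bar x^{-K},y^{-K},\bar y^{-K}$ of this recurrence stay in four disjoint closed discs.

The Hankel matrix $H=(v_{j+p+q})_{p,q=0}^3$ factors as $VDV^{T}$. Here $V$ is the Vandermonde matrix of these roots, and $D$ is diagonal with entries of modulus comparable to $M_j$. Thus $\|H^{-1}\|\le C/M_j$. Since

$$
H(e-\tilde e)=(v_{j+4+p}-\tilde v_{j+4+p})_{p=0}^3+(\tilde H-H)\tilde e,
$$

we get $|e-\tilde e|\le C\varepsilon/M_j$. Subtracting the two recurrences gives the first bound in (5.3). Evaluating the second characteristic polynomial at $x^{-K}$ gives $|x^{-K}-\tilde x^{-K}|\le C|e-\tilde e|$, and hence the second bound.

Put $\varepsilon_0=1/(8C_1)$, and call an index $j$ *far* if $\|v_j\|>\varepsilon_0$. Call $(\xi,s)$ *bad* if it has fewer than $\chi n$ far indices, where $\chi>0$ will be small. For all other pairs, (5.2) is at most $(1-c\varepsilon_0^2)^{\chi n}$.

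We count the sequences of integers nearest to $(v_j)$ that arise from bad pairs. Fix the set of far indices.

- The first eight integers have at most $C(r_+/r)^{24Kn}$ possible values.
- By (5.3) with $\varepsilon=1$, eight consecutive integers leave at most $C_1+2$ choices for the next.
- If none of these nine indices is far, (5.3) with $\varepsilon=2\varepsilon_0$ leaves one choice.

The number of sequences is therefore at most

$$
C(r_+/r)^{24Kn}(C_1+2)^{9\chi n}\sum_{i\le\chi n}\binom ni\le C(r_+/r)^{24Kn}\,r^{-Kn/3},
$$

if $\chi$ is small. By (5.3) with $j=n-8$, each sequence confines $s$ to an interval of length $Cr^{Kn}(r/r_-)^{2Kn}$. Shrink the chart so that $(r_+/r)^{24}(r/r_-)^2\le r^{-1/3}$. The values of $s$ that occur in bad pairs then have measure at most $Cr^{Kn/3}$. The estimate persists in all smaller charts. ∎

## 6. Density and Dimension

For a chart about a generic tie, let $\lambda$ be the image of $\mathbb P|_{\mathcal C}\otimes ds$ under $(t,s)\mapsto z$.

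**Proposition 6.1.** *If $\sigma>1$, then $\lambda$ is absolutely continuous with respect to area for all sufficiently small charts.*

*Proof.* Choose $K$ with $(1-1/K)\sigma>1$, and let $S$ be the set of integers not divisible by $K$. Take $\eta$ from Proposition 5.2. Then choose $\tau<1$ close to $1$, and $r_\pm$ close to $r$, so that

$$
(r_+/r_-)^K\,r^{-3K(1-\tau)/2}\le e^{\eta/2}.\tag{6.1}
$$

Shrink the chart so that Proposition 5.1 applies with this $\tau$.

Let $\varphi$ be a Schwartz function with $\hat\varphi=1$ on $[-1,1]$ and $\hat\varphi=0$ outside $[-2,2]$. Put $\varphi_n(u)=\delta_n^{-1}\varphi(u/\delta_n)$ and $\psi_n=\varphi_{n+1}-\varphi_n$. Then $\hat\psi_n$ is supported in the frequency range of Proposition 5.2.

Let $\lambda_s$ be the law of $f_t(s)$ given $t\in\mathcal C$. It suffices to show that

$$
\int_I\|\lambda_s*\psi_n\|_1\,ds\le Ce^{-cn}.\tag{6.2}
$$

Indeed, $\lambda_s*\varphi_n$ then converges in $L^1$ for almost every $s$. So $\lambda_s$ has a density, and Fubini's theorem applies.

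Put $N=2Kn$. By the triangle inequality, it is enough to prove (6.2) uniformly after conditioning on a cylinder of depth $N$ in $\mathcal C$. Choose one sequence in this cylinder to fix the parameters. By (4.1),

$$
f_t(s)=c(s)+X_N+Y_n+O(r_+^{2N}),
$$

where $c(s)$ is not random and $X_N,Y_n$ are independent. Dropping the error changes the norm in (6.2) by at most

$$
Cr_+^{2N}\|\psi_n'\|_1\le C(r_+^4/r^3)^{Kn},
$$

which is exponentially small.

It remains to estimate $g=\operatorname{law}(X_N)*\operatorname{law}(Y_n)*\psi_n$. For the exceptional $s$ of Proposition 5.2, we use $\|g\|_1\le C$. For the other $s$, Plancherel's theorem and Proposition 5.1 give

$$
\|g\|_2^2\le e^{-2\eta n}\,\|\operatorname{law}(X_N)*\psi_n\|_1\,\|\operatorname{law}(X_N)*\psi_n\|_\infty\le Ce^{-2\eta n}\delta_n^{\tau-1}r_-^{-N}.
$$

We have $|X_N+Y_n|\le L:=Cr_+^N$. The integral of $|g|$ outside $[-2L,2L]$ is at most $C\delta_n/L\le Cr^{Kn}$. Inside this interval we use Cauchy–Schwarz and (6.1):

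$$
\|g\|_1\le Cr_+^{N/2}\|g\|_2+Cr^{Kn}\le Ce^{-\eta n/2}+Cr^{Kn}.
$$

This proves (6.2). ∎

**Proposition 6.2.** *Let $\sigma<1$ and $\varepsilon>0$. In a sufficiently small chart, for every point $z$ of its arcs and all small $\delta$,*

$$
c\,\delta^{1+\sigma+\varepsilon}\le\lambda(D(z,\delta))\le C\delta^{1+\sigma-\varepsilon}.
$$

*Proof.* Arcs from one cylinder of depth $n$ lie within $Cr_+^n$ of one another. So $\lambda(D(z,Cr_+^n))\ge c\,m^{-n}r_+^n$. This gives the lower bound when $r_+$ is close to $r$.

For the upper bound, use Proposition 5.1 with $K=1$ and $\tau<\sigma$. Fix $s$ and $u$. Let $W_n$ be the union of the depth-$n$ cylinders in $\mathcal C$ that contain some $t$ with $|f_t(s)-u|\le r_+^n$.

Put $N=\lceil n/2\rceil$. Then $W_n\subset W_N$, and $|f_t(s)-u|\le Cr_+^n$ throughout $W_n$. Apply (4.1) and Proposition 5.1 in each cylinder of $W_N$. With $\vartheta=(r_+^2/r_-)^\tau$, we get

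$$
\mathbb P(W_n)\le C(r_+^n/r_-^N)^\tau\,\mathbb P(W_N)\le C\vartheta^{\,n-N}\,\mathbb P(W_N).
$$

After $O(\log n)$ iterations, $\mathbb P(W_n)\le Cn^C\vartheta^n$. Integrating in $s$ gives $\lambda(D(z,r_+^n))\le Cn^C(r_+\vartheta)^n$. Take $\tau$ close to $\sigma$ and $r_\pm$ close to $r$. ∎

Let $\nu_{\rm re}$, $\nu_{\rm ac}$ and $\nu_{\rm fr}$ be the projections to the $z$-plane of the restrictions of $\mathbb M$ to

$$
\{z\in\mathbb R\},\qquad\{z\notin\mathbb R,\ \rho>1/m\},\qquad\{z\notin\mathbb R,\ \rho<1/m\}.
$$

**Theorem 6.3.** *For every finite population $P\subset\mathbb C$ with $m\ge2$ elements, $\nu=\nu_{\rm re}+\nu_{\rm ac}+\nu_{\rm fr}$. Moreover:*

1. *$\nu_{\rm re}$ has a density on the real line, and is zero unless $P\subset\mathbb R$.*
2. *$\nu_{\rm ac}$ has a density with respect to area.*
3. *$\nu_{\rm fr}$ is singular with respect to area, and gives no mass to sets of Hausdorff dimension at most $1$.*
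4. *For $\mathbb M$-almost every $(t,z)$ with $z\notin\mathbb R$,*

$$
\lim_{\delta\to0}\frac{\log\nu(D(z,\delta))}{\log\delta}=\min\left(2,\ 1+\frac{\log m}{\log(1/\rho(t,z))}\right).
$$

*Proof.* For a chart, let $\Gamma$ be its set of pairs $(t,z)$. By Proposition 3.4, $\mathbb M|_\Gamma$ is absolutely continuous with respect to $\mathbb P\otimes ds$. Countably many charts cover all ties. So by Theorem 4.4, for $\mathbb M$-almost every $(t,z)$, every tie over $(t,z)$ is real or generic. By Proposition 3.4, there is such a tie with $|x|=\rho(t,z)$.

Fix $\varepsilon>0$. Cover the generic ties by countably many charts from Propositions 6.1 and 6.2, using in the latter a tolerance below $\min(\varepsilon,\sigma)$. Take each so small that $|x|$ stays on one side of $1/m$, and that $\log m/\log(1/|x|)$ varies by less than $\varepsilon$.

For each of these charts, the projection $\nu'$ of $\mathbb M|_\Gamma$ satisfies $\nu'\ll\lambda$ and $\nu'\le\nu$. None of these $\lambda$ charges a line. Hence:

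$$
\text{for $\mathbb M$-almost every $(t,z)$ with $z\in\mathbb R$, every tie over $(t,z)$ is real.}\tag{6.3}
$$

With Proposition 3.4, this proves 1. Off the real line the ties are almost surely generic, so $\rho\ne1/m$. This proves the decomposition, and Proposition 6.1 proves 2.

By the differentiation theorem for measures, at $\nu'$-almost every $z$ both ratios

$$
\frac{\nu'(D(z,\delta))}{\lambda(D(z,\delta))},\qquad\frac{\nu'(D(z,\delta))}{\nu(D(z,\delta))}
$$

have finite positive limits. At such points, $\nu$ and $\lambda$ have the same upper and lower local dimensions. These equal $2$ almost everywhere in the charts of Proposition 6.1. They are within $\varepsilon$ of $1+\sigma$ in the charts of Proposition 6.2. Letting $\varepsilon\to0$ along a sequence proves 4.

Finally, the local dimension lies strictly between $1$ and $2$ at $\nu_{\rm fr}$-almost every point, which gives 3. ∎

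## 7. The Set of All Eigenvalues

Weak convergence does not distinguish real eigenvalues from nearly real ones, and it does not see outliers. We treat both here.

**Theorem 7.1.** *If $P\subset\mathbb R$, then the proportion $\nu_n(\mathbb R)$ of real eigenvalues converges to $\nu(\mathbb R)$.*

*Proof.* Since $\mathbb R$ is closed, $\limsup\nu_n(\mathbb R)\le\nu(\mathbb R)$.

Let $O_t$ be the set of real $z$ with exactly two dominant roots, forming a real tie. It is open in $\mathbb R$. By (6.3) and Proposition 3.4, it carries $\mu_t|_{\mathbb R}$ for almost every $t$. The jump in the normal derivative of $U_t$ shows that the density of $\mu_t$ on $O_t$ is

$$
\frac1{2\pi}\Big|\frac{x'}x-\frac{y'}y\Big|=\frac1\pi\Big|\frac{d}{dz}\arg x\Big|>0.\tag{7.1}
$$

On a compact interval $J\subset O_t$, residues give $P_n(z)=\operatorname{Re}(c(z)x^{-n})+o(|x|^{-n})$, with $c$ continuous and nonzero. Counting sign changes gives at least $n\mu_t(J)-O(1)$ zeros in $J$. Exhaust $O_t$ by finite disjoint unions of such intervals, and apply Fatou's lemma in $t$. ∎

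**Proposition 7.2.** *If $P\subset\mathbb Z$ and $\rho(t,z_0)=1$ for some $t$, then $z_0\in\Lambda$.*

*Proof.* Otherwise every $U_{\tilde t}$ is harmonic in one disc $D$ about $z_0$. The minimum principle gives $U_t=0$ on $D$, so $a_t$ omits $D$. For $z\in D$, the function $R_z=1/(z-a_t)$ is therefore bounded and holomorphic in the unit disc.

By Theorem 2.3, $xa_t(x)$ is rational. So $R_z$ extends holomorphically across the unit circle. Also $t$ satisfies a linear recurrence and takes finitely many values, so it is eventually periodic, say with period $q$.

Fix a residue class of $N$ modulo $q$. There is $d\ne0$ with the following property. For any finite set $S$ of nonnegative integers, with $g=d\sum_{j\in S}x^{qj}$, the function $a_t+x^Ng$ is the symbol of some $t^N\in\Omega$ for all large $N$ in this class. The roots of $(t^N,z)$ solve $x^NgR_z=1$. We claim that

$$
NU_{t^N}(z)\to V(z):=\log^+\max_{|x|=1}|gR_z|.
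$$

The maximum principle gives $0\le NU_{t^N}\le V$. If $V(z)>0$, substitute $x=x_*e^{-\zeta/N}$ at a maximizer $x_*$. Along any subsequence on which $x_*^N$ converges, Hurwitz's theorem gives solutions with $\operatorname{Re}\zeta\to V(z)$. This proves the claim, and shows that $V$ is harmonic in $D$.

Let $|R_{z_0}|$ attain its maximum $W$ on the circle at $x_1$. Since $R_{z_0}(0)=0$, the Schwarz lemma shows that $R_{z_0}'\ne0$ at every maximizer. Hence, for some $\varepsilon\in(0,1)$, we have $|R_{z_0}|<(1-\varepsilon)W$ at the finitely many zeros of $R_{z_0}'$ on the circle.

Take $S$ to consist of many $j$ with $|x_1^{qj}-1|<\varepsilon$. Then $V(z_0)>0$ and $|g(x_1)|\ge(1-\varepsilon)\max|g|$. A maximizer $x_*$ of $|gR_{z_0}|$ thus has $|R_{z_0}(x_*)|\ge(1-\varepsilon)W$. It follows that $a_t(x_*)$ is finite and $a_t'(x_*)\ne0$.

The harmonic function $V(z)-\log|g(x_*)R_z(x_*)|$ is nonnegative and vanishes at $z_0$. So $x_*$ is a maximizer for every $z\in D$. Differentiating along the circle gives

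$$
\operatorname{Im}\left(\frac{x_*g'(x_*)}{g(x_*)}+\frac{x_*a_t'(x_*)}{z-a_t(x_*)}\right)=0\qquad(z\in D).
$$

This is impossible for a nonconstant holomorphic function of $z$. ∎

**Theorem 7.3.** *If $P\subset\mathbb Z$, then $\Lambda_n\to\Lambda$ in the Hausdorff metric.*

*Proof.* By Theorem 3.5, every open set meeting $\Lambda$ meets $\Lambda_n$ for large $n$. If $z_0\notin\Lambda$, then every pair $(t,z_0)$ is regular, by Propositions 7.2 and 3.2. By (3.1) and compactness of $\Omega$, a neighbourhood of $z_0$ misses $\Lambda_n$ for large $n$. All the sets lie in one disc, so compactness finishes the proof. ∎

**Theorem 7.4.** *Let $P$ be any population with $\Lambda\not\subset\mathbb R$, and put*

$$
\rho^*=\sup\{\rho(t,z):t\in\Omega,\ z\in\operatorname{supp}\mu_t\setminus\mathbb R\}.
$$

*If $\rho^*>1/m$, then $\Lambda$ has positive area. Otherwise $\dim_H\Lambda=1+\log m/\log(1/\rho^*)$.*

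*Proof.* Each set $\{z\notin\mathbb R,\ \rho>\rho^*-\varepsilon\}$ has positive $\mathbb M$-measure. So Theorem 6.3 gives the first assertion and the lower bound in the second.

Suppose $\rho^*\le1/m$, and let $z\in\Lambda\setminus\mathbb R$. By compactness, some pair $(t,z)$ has $\rho\le\rho^*$ and is not regular. There are three cases:

- two dominant roots form a tie;
- a dominant root $x$ is a zero of $a_t'$, of exact order $j\ge1$;
- $z$ is a zero of $(x/y)'$, of exact order $j\ge1$, for two simple dominant roots.

In the first case, the arcs of a chart are covered by $Cm^Nr_+^{-N}$ discs of radius $r_+^N$. In the other two cases, apply the implicit function theorem to the simple zero of $a_t^{(j)}$ or $(x/y)^{(j)}$. For all nearby instances of the same case and order, $z$ is a Lipschitz function of the variation $b$. These points are therefore covered by $m^N$ discs of radius $Cr_+^N$.

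Countably many such neighbourhoods suffice, each with $r_+<\rho^*+\varepsilon$. This gives the upper bound. ∎

## 8. Particular Populations

**Proposition 8.1.** *We have $\rho\ge1/(1+\sqrt B)$ almost everywhere with respect to $\mathbb M$. In particular, $\nu_{\rm fr}=0$ if $B\le(m-1)^2$.*

*Proof.* For two distinct dominant roots, divide $a_t(x)=a_t(y)$ by $x-y$:

$$
\frac1{xy}=\sum_{k\ge2}t_k\frac{x^{k-1}-y^{k-1}}{x-y}.
$$

Hence $\rho^{-2}\le B(1-\rho)^{-2}$. ∎

**Proposition 8.2.**

1. *If $0\in P$, then $\nu_{\rm ac}\ne0$.*
2. *If $P$ is real and has a positive element, then $\nu_{\rm re}\ne0$.*
3. *Suppose $p\in P$ and $w=1+\sqrt p$ satisfy $|w|>m$. If $w^2\notin\mathbb R$ or $P\not\subset\mathbb R$, then $\nu_{\rm fr}\ne0$.*

*Proof.* For $t\equiv0$, the measure $\mu_t$ is uniform on the unit circle, where $\rho=1$. This gives 1. For $t\equiv p$,

$$
F_t(z,x)=\frac{1+(p-1-z)x+zx^2}{1-x}.
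$$

At $z=w^2$ the numerator is $(1-wx)^2$. Under the hypothesis of 3, we thus have $w^2\in\operatorname{supp}\mu_t$ and $\rho=1/|w|<1/m$. Every neighbourhood of $(t,w^2)$ has positive $\mathbb M$-measure, so Theorem 6.3 gives 3.

If $p>0$ and $z$ is slightly less than $w^2$, the two roots are nonreal conjugates of modulus $z^{-1/2}<1$. For all but countably many such $z$, they form a tie. When $P$ is real, this real tie persists for nearby $t$, and (7.1) gives 2. ∎

The bound $(m-1)^2$ is therefore sharp. Any nonreal population containing a real number greater than $(m-1)^2$ has a fractal part. The population $\{-B,0,B\}$ has no fractal part for $B\le4$, and has all three parts for $B>8$. For the family of [4], our results combine as follows.

**Theorem 8.3.** *For $P=\{-1,0,+1\}$, the limit $\nu$ is the sum of a nonzero planar density and a nonzero density on $\mathbb R$. The proportion of real eigenvalues tends to a limit in $(0,1)$. The sets $\Lambda_n$ converge to $\Lambda$, which contains the closed unit disc. Every neighbourhood of a nonreal point of $\Lambda$ meets $\Lambda$ in positive area.*

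*Proof.* Combine Theorems 6.3, 7.1 and 7.3 with Propositions 8.1 and 8.2. For the unit disc, apply Proposition 7.2 to $t\equiv0$. ∎

**Proposition 8.4.** *Let $P=BP_0$, where $P_0$ is a fixed nonreal population of maximum modulus $1$ with $0\notin P_0$. For large $B$ we have $\nu=\nu_{\rm fr}$. Its local dimension is $1+(2+o(1))\log m/\log B$ almost everywhere, as $B\to\infty$.*

*Proof.* Let $|z|\le2+2B$ and $R=\min(\rho,1/2)$. On $|x|<R$, the function $\log F_t=\sum_{k\ge1}\ell_kx^k$ has real part at most $\log(2+2B)$. The Borel–Carathéodory inequality gives $|\ell_k|\le2R^{-k}\log(2+2B)$.

Since $t_2=\ell_2+\ell_1^2/2$ and $|t_2|\ge cB$, we get $R\le CB^{-1/2}\log B$. With Proposition 8.1, this shows that $\rho=B^{-1/2+o(1)}$ almost everywhere. Apply Theorem 6.3. ∎

**Remark 8.5.** Changing $t_1$ only translates the spectrum. So a translate of the limit for the zero-diagonal family is bounded by $m\nu$. Also, changing the subdiagonal to $-1$ amounts to negating the population and the spectrum. The gasket-like plots for cube roots of unity in [5] therefore have an absolutely continuous limiting distribution.

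## 9. Concluding Remarks

Whether these Bohemian eigenvalues spread over an area or over a fractal is decided by comparing two rates. One is the growth $m^k$ of the number of choices. The other is the decay $\rho^k$ of the influence of the $k$th diagonal. The comparison is exact for every population, and the real axis is the only exception.

Several features of the pictures remain unexplained. We have not described the boundary of $\Lambda$ or accounted for its roughly hexagonal outline. We have not shown that the planar density is bounded or continuous, which bears on the high-density flecks noticed in [4]. Finally, Theorem 7.3 uses integrality only through Cantor's theorem, and we expect it to hold for all finite populations.
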